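# MDS Codes and Optimal Load Allocation for Matrix–Matrix Multiplication on Heterogeneous Workers That Store at Most Half of Each Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Load allocation for coded matrix–vector multiplication rests on the maximum distance separable (MDS) property: a set of workers can decode as soon as its loads add up to the size of the output. In matrix–matrix multiplication, a worker that stores $a$ coded rows and $b$ coded columns can compute a tile of $ab$ inner products, but earlier codes are MDS only for special tile shapes. We prove that a generic linear code over a sufficiently large field is MDS for arbitrary worker-dependent tiles, provided that each worker stores at most half of each matrix. For a square output and square tiles of unrestricted sizes, we determine in closed form which sets of workers can decode under the best linear code. In this inner-product model, every load allocation that gives no worker more than a quarter of a square output can therefore be realized with minimum storage and minimum latency simultaneously. This yields the asymptotically optimal allocation for large grouped clusters with limited memory and shifted exponential runtimes. Under the same half-storage condition, an explicit Reed–Solomon code over a small field comes within a factor $1+\varepsilon$ of the MDS threshold, if one matrix is partitioned finely enough and workers compute row by row.

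## I. Introduction

Distributed computations are often delayed by a few slow workers, called stragglers. Lee et al. [1] showed that coding reduces this delay for a matrix–vector product. If the $k$ rows of the matrix are encoded with an MDS code, any $k$ coded inner products determine the result. Reisizadeh et al. [2] and Kim, Park and Choi [3] used this property to find asymptotically optimal loads for workers of different speeds. Their analyses depend on the fact that decodability is a single linear condition on the loads, however unequal the loads are.

For a matrix–matrix product $AB$ of size $m\times n$, unequal loads raise a coding problem. A worker that stores $a$ coded rows of $A$ and $b$ coded columns of $B$ can compute an $a\times b$ *tile* of inner products. A load $l$ therefore needs only about $2\sqrt l$ stored vectors, provided that the tile is nearly square. Different loads then call for squares of different sizes. Products within a tile share their factors, so it is not clear that all of them can be useful to the master.

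For example, let $m=n=5$, and take one $3\times3$ tile and four $2\times2$ tiles. Their areas add up to 25. Without coding they cannot cover the output, since a row that misses the large tile cannot be split into pairs. We show that with coding these 25 products determine $AB$. If more $2\times2$ workers are added, *any* 25 products do.

Polynomial codes [4] and random Khatri–Rao product codes [5] are MDS for $1\times1$ tiles of matrix blocks. A strong worker can act as several weak ones, as in [6], but its load then grows only linearly with its storage. Product codes [7], [8] use whole tiles and are not MDS.

The closest work is by Hasırcıoğlu, Gómez-Vilardebó and Gündüz [9], who formulated the heterogeneous tile model used here. Their bivariate polynomial codes need no extra products when every tile is a single row or stores all of $B$, or in the transposed situation. Their other codes admit one common width dividing $n$, at the price of extra products [9, Table I]. These codes also prescribe the order of computation. Without coding, partitioning the output into rectangles of given areas with least total storage is NP-hard [10].

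The underlying rank question also arises for tensor codes. There the case of single-row tiles is known [11, Lemma 3.1], as is the fact that two large tiles must overlap [11, Example 1.4]. Carlini, Catalisano and Geramita [12] solved the analogous problem for quadratic forms vanishing on generic subspaces.

For complex coefficients and tiles shaped like Young diagrams, independence of the products is the transversality condition of Schubert calculus. Horn's recursive inequalities therefore decide any single instance [13]. Our results give closed-form answers for whole families of instances, in every characteristic. We do not use that theory, but we take from [13], [14] the idea of stratifying by the rank and kernel of a matrix.

*Contribution:* The results are as follows. The first three use a sufficiently large field.

- If, for some $\eta\in(0,1)$, every worker stores at most a fraction $\eta$ of $A$ and $1-\eta$ of $B$, then a generic code recovers $AB$ from any $mn$ products (Theorem 1). No divisibility condition or computation order is needed.
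- For a square output and square tiles of any sizes, we find exactly which sets of workers can decode with a linear code (Theorem 2). This shows that the limit of one half of each matrix is sharp for linear codes.
- Any loads $l_i\le\min(m,n)^2/4$ can be realized with the MDS property and the least possible storage $\lceil2\sqrt{l_i}\rceil$ at every worker (Theorem 3). We deduce the asymptotically optimal latency of memory-limited grouped clusters under the runtime model of [3] (Theorem 4).
- Under the storage condition of the first item, an explicit small-field code has overhead at most $\varepsilon$, for row-by-row computation and a fine enough partition of $B$ (Theorem 5).

*Notations:* We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The algebraic closure of a field $\mathbb F$ is $\overline{\mathbb F}$. The lower branch of the Lambert function is $W_{-1}$.

## II. System Model and Problem Formulation

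### A. Computation Model

The master wants $AB$, where $A\in\mathbb F^{m\times d}$ and $B\in\mathbb F^{d\times n}$. We assume $d\ge\min(m,n)$, so that $AB$ can be any $m\times n$ matrix. Worker $i\in[N]$ stores $a_i\in[m]$ coded rows and $b_i\in[n]$ coded columns, each of length $d$. It returns inner products between them. Schemes that split the inner dimension $d$ are outside this model.

A *linear code* consists of vectors $u_{i,p}\in\mathbb F^m$ for $p\in[a_i]$ and $v_{i,q}\in\mathbb F^n$ for $q\in[b_i]$. Worker $i$ stores $u_{i,p}^{\mathsf T}A$ and $Bv_{i,q}$, and cell $(p,q)$ of its tile is the product $u_{i,p}^{\mathsf T}ABv_{i,q}$. A linear code applies unchanged when the rows of $A$ and the columns of $B$ are replaced by blocks. In that case $m$ and $n$ count blocks.

A *pattern* $E=(E_1,\dots,E_N)$, with $E_i\subseteq[a_i]\times[b_i]$, records the products received. Its size is $|E|=\sum_i|E_i|$. An $m\times n$ matrix $C$ *annihilates* $E$ if

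$$u_{i,p}^{\mathsf T}Cv_{i,q}=0\qquad\text{for all } i \text{ and all }(p,q)\in E_i .$$

The code decodes $E$ if and only if no nonzero $C$ annihilates it. Equivalently, the received tensors $u_{i,p}\otimes v_{i,q}$ span $\mathbb F^m\otimes\mathbb F^n$. The code is *MDS* if it decodes every pattern of size $mn$.

A *scheme* fixes a code and, for each worker, a set of $l_i$ cells to compute. We call $l_i$ the *load* and $a_i+b_i$ the *storage*. An unused worker has load and storage zero. When $\mathbb F$ is finite, we also allow schemes with nonlinear encoders and decoders.

### B. Runtime Distribution Model

For the latency analysis we take $m=n=k$ and adopt the model of [3]. There are $G$ groups. Group $j$ has $N_j$ workers, each able to store $M_{(j)}$ vectors. Worker $i$ returns its whole load at time $l_iX_i/k^2$. The $X_i$ are independent, and in group $j$ their distribution function is

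$$F_j(x)=1-e^{-\mu_{(j)}(x-\alpha_{(j)})_+},\qquad \alpha_{(j)},\mu_{(j)}>0. \tag{1}$$

The latency $T$ is the first time at which the returned products determine $AB$ for all inputs. As in [2], [3], [9], encoding and decoding times are not counted.

### C. Problem Formulation

We want to minimize $\mathbb E[T]$ over all schemes that respect the storage limits. The main task is to find out which patterns can be decoded.

Call a pattern *feasible* if some linear code over $\overline{\mathbb F}$ decodes it. Every feasible pattern contains a feasible pattern of size $mn$. The determinant of the $mn$ tensors of such a pattern is a nonzero polynomial of degree $2mn$ in the entries of the code.

Let $L=\sum_ia_ib_i$, and call $\mathbb F$ *large* if it is infinite or $|\mathbb F|>2mn\binom{L}{mn}$. Over a large field the product of these determinants is nonzero at some point, so a single code decodes all feasible patterns. We call such a code *generic*. Over $\mathbb R$, independent Gaussian entries give a generic code with probability one. Over any finite field, a uniformly random code decodes a given feasible pattern with probability at least $1-2mn/|\mathbb F|$, by the Schwartz–Zippel lemma.

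## III. Optimal Code and Load Allocation

### A. Condition for the MDS Property

We consider two conditions on the tiles.

- **(C1)** There is a real $\eta\in(0,1)$ such that $a_i\le\eta m$ and $b_i\le(1-\eta)n$ for all $i$.
- **(C2)** We have $m=n=k$, $a_i=b_i=s_i$ for all $i$, and $s_i+s_j\le k$ for all $i\ne j$.

Condition (C1) with $\eta=1/2$ says that each worker stores at most half of each matrix. Condition (C2) allows one worker to store more.

A pattern is a *staircase* if, for each $i$, there are column heights $a_i\ge h_{i,1}\ge\dots\ge h_{i,b_i}\ge0$ with $E_i=\{(p,q):p\le h_{i,q}\}$. Workers that compute row by row always produce a staircase. A standard shifting argument shows that staircases are the worst case.

**Lemma 1.** *If every staircase of size $mn$ is feasible, then every pattern of size $mn$ is feasible.*

*Proof.* Fix $i$ and $p<a_i$. Form $E'$ from $E$ by moving the cell $(p+1,q)\in E_i$ to $(p,q)$ whenever $(p,q)\notin E_i$. We claim that $E$ is feasible if $E'$ is.

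Take a code that decodes $E'$, and replace $u_{i,p+1}$ by $u_{i,p}+zu_{i,p+1}$ with $z\neq0$. In a column where $E_i$ contains both cells, the span of their two tensors does not change. Hence the new tensors of $E$ have the same span as the following list: the old tensors of $E'$, with $u_{i,p}\otimes v_{i,q}$ replaced by $(u_{i,p}+zu_{i,p+1})\otimes v_{i,q}$ for each moved cell. This list spans the whole space at $z=0$, so it does for all but finitely many $z\in\overline{\mathbb F}$. This proves the claim.

The same holds for moves from column $q+1$ to column $q$. Each nontrivial move lowers the sum of all cell coordinates, so repeated moves end at a staircase. ∎

Fix a staircase and an integer $1\le r\le m$. A *profile* is a list of integers $w_{i,q}$ with $0\le w_{i,q}\le\min(h_{i,q},r)$. Define

$$R_i=\sum_qw_{i,q},\qquad D_i=\max_q\,(h_{i,q}-w_{i,q})(r-w_{i,q}),$$

and let $R=\sum_iR_i$ and $D=\sum_iD_i$. A code and a matrix $C$ of rank $r$ determine the profile

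$$w_{i,q}=\dim\operatorname{span}\{C^{\mathsf T}u_{i,p}:p\le h_{i,q}\}. \tag{2}$$

If $C$ annihilates the staircase, then $R$ counts conditions on the vectors $v$, and $D$ is a lower bound on the number of conditions on the vectors $u$. The next lemma shows that the two cannot both be small.

**Lemma 2.** *Assume (C1) and $|E|\ge mn$. Let $Q=\eta(m-r)+(1-\eta)r$ and $\theta=(1-\eta)n/Q$. Then every profile satisfies*

$$R+\theta D\ \ge\ rn+\theta\,r(m-r). \tag{3}$$

*Proof.* Put

$$\kappa=\frac rm+\frac{(1-\eta)r}{Q}\cdot\frac{m-r}{m}=\frac{r(m-\eta r)}{Qm}.$$

Since $(1-\eta)r\le Q$, we have $0<\kappa\le1$. The right side of (3) equals $\kappa mn$.

The function

$$\varphi(h,w)=w+\frac{(h-w)(r-w)}{Q}-\kappa h$$

is affine in $h$. Using $Q=\eta m+r-2\eta r$, we find

$$\varphi(w,w)=(1-\kappa)w,\qquad Q\,\varphi(\eta m,w)=(w-\eta r)^2 .$$

Hence $\varphi(h,w)\ge0$ whenever $0\le w\le h\le\eta m$. Summing over the columns of worker $i$ gives

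$$\kappa|E_i|\le R_i+\frac{b_i}{Q}D_i\le R_i+\theta D_i .$$

Summing over $i$ gives (3). ∎

**Theorem 1.** *Under (C1) or (C2), every pattern of size $mn$ is feasible. Hence a generic code over a large field is MDS.*

*Proof.* We treat (C1) here and (C2) in Appendix A. By Lemma 1 we may assume that $E$ is a staircase.

Let $\Omega$ be the affine space of all codes over $\overline{\mathbb F}$. It suffices to show, for each $1\le r\le\min(m,n)$, that the codes admitting an annihilating matrix of rank $r$ are not Zariski dense in $\Omega$. Indeed, $\Omega$ is not a finite union of proper closed subsets.

Fix $r$. Transposition exchanges $(m,\eta)$ with $(n,1-\eta)$, and it preserves staircases and rank. So we may assume that $(1-\eta)(n-r)\ge\eta(m-r)$. This is equivalent to $\theta\ge1$.

For each of the finitely many profiles, let $Z$ be the set of triples $(u,v,C)$ such that $C$ has rank $r$, annihilates $E$, and has this profile in (2). The set $Z$ is constructible. We show that its projection to $\Omega$ is not dense. We use two facts.

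(a) *For fixed $C$, the vectors $u_{i,p}$ of worker $i$ lie in a set of codimension at least $D_i$.* To see this, take a column attaining $D_i$, with values $h$ and $w$. The map $(u_{i,p})_{p\le h}\mapsto(C^{\mathsf T}u_{i,p})_{p\le h}$ is a linear surjection onto a copy of the $r\times h$ matrices. Among these, the matrices of rank at most $w$ have codimension $(h-w)(r-w)$.

(b) *For fixed $C$ and $u$, the vector $v_{i,q}$ lies in a subspace of codimension $w_{i,q}$.* This holds because $v_{i,q}$ is orthogonal to the span in (2).

Suppose first that $D>r(m-r)$. The profile depends on $C$ only through $\ker C^{\mathsf T}$, which ranges over a Grassmannian of dimension $r(m-r)$. By (a), the choices of $u$ that occur in $Z$ have codimension at least $D-r(m-r)>0$, as required.

Suppose next that $D\le r(m-r)$. Lemma 2 and $\theta\ge1$ give

$$R+D\ge rn+r(m-r)+(\theta-1)\big(r(m-r)-D\big)\ge r(m+n-r).$$

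The matrices of rank $r$ form a variety of dimension $r(m+n-r)$. By (a) and (b),

$$\dim Z\le\dim\Omega+r(m+n-r)-R-D. \tag{4}$$

Thus $\dim Z\le\dim\Omega$. Every nonempty fiber of $Z\to\Omega$ has dimension at least one, because $C$ can be rescaled. The image therefore has dimension at most $\dim\Omega-1$. ∎

In particular, for identical $a\times b$ tiles with $a/m+b/n\le1$, any $\lceil mn/(ab)\rceil$ workers can decode. Polynomial codes [4] attain this threshold when $m/a$ and $n/b$ are integers.

### B. Determining the Decodable Sets for Square Tiles

We now let $m=n=k$ and remove the size restriction on square tiles. For nonnegative integers $k,s_1,\dots,s_N$, consider the space of matrices that annihilate complete tiles of sides $s_1,\dots,s_N$. Let $\Delta(k;s_1,\dots,s_N)$ be its least dimension over all codes over $\overline{\mathbb F}$. The minimum is attained on a dense open set of codes. The definition also makes sense for sides larger than $k$, and $\Delta=0$ whenever some $s_i\ge k$.

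**Lemma 3.** *If $s_1,s_2\le k$ and $e=s_1+s_2-k>0$, then*

$$\Delta(k;s_1,s_2,s_3,\dots)=\Delta(k-e;\,s_1-e,\,s_2-e,\,s_3,\dots).$$

*Proof.* Let $U_i$ and $V_i$ be the spans of the vectors $u_{i,p}$ and $v_{i,q}$. On a dense open set of codes, $U_1$ and $U_2$ have dimensions $s_1$ and $s_2$ and together span $\overline{\mathbb F}^k$, and the same holds for $V_1$ and $V_2$. Then $U_0=U_1\cap U_2$ and $V_0=V_1\cap V_2$ have dimension $e$.

A bilinear form vanishing on $U_1\times V_1$ and $U_2\times V_2$ vanishes on $U_0\times\overline{\mathbb F}^k$ and on $\overline{\mathbb F}^k\times V_0$. So the annihilating forms are exactly the forms on $\overline{\mathbb F}^k/U_0\times\overline{\mathbb F}^k/V_0$ that annihilate the images of all tiles.

In each quotient, the first two spans become complementary subspaces of dimensions $s_1-e$ and $s_2-e$, while the images of the other vectors are arbitrary. Every such configuration arises in this way, up to change of basis. These configurations form a dense open set in the reduced problem, so the two minima agree. ∎

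**Theorem 2.** *Let $m=n=k$. Consider a set of workers with complete square tiles of sides $k\ge s_1\ge s_2\ge\cdots$, and extend this list by zeros. Their pattern is feasible if and only if*

$$\sum_is_i^2-\sum_{i<j}(s_i+s_j-k)_+^2\ \ge\ k^2 \tag{5}$$

*or*

$$(h-2)s_1+s_2+\dots+s_{h+1}>(h-1)k\quad\text{for some }h\ge3. \tag{6}$$

*If (6) fails, the largest rank of their products over all linear codes over $\overline{\mathbb F}$ is the smaller of the two sides of (5).*

*Proof.* See Appendix B. ∎

One generic code decodes all the sets described by Theorem 2, and no linear code decodes any other set.

**Corollary 1.** *Let $m=n=k$, and let all tiles be squares of sides $s_i<k$ with $\sum_is_i^2\ge k^2$. A linear MDS code exists over a large field if and only if $s_i+s_j\le k$ for all $i\ne j$.*

*Proof.* Sufficiency is Theorem 1. Suppose that $s_1+s_2>k$, which forces $k\ge3$. Choose subtiles of sides $\sigma_1\le s_1$ and $\sigma_2\le s_2$ with $\sigma_1+\sigma_2=k+1$. They contain at most $(k-1)^2+4\le k^2$ products. By Theorem 2 these products are dependent for every linear code. So no pattern of size $k^2$ containing them is decodable. ∎

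### C. Optimal Load Allocation and Asymptotic Behavior of the Latency

Theorem 1 removes the tradeoff between storage and latency for moderate loads.

**Theorem 3.** *Let $k=\min(m,n)\ge2$, and let $l_1,\dots,l_N$ be integers with $0\le l_i\le k^2/4$.*

1. *In every scheme with these loads, worker $i$ has storage at least $\lceil2\sqrt{l_i}\rceil$, and a set $S$ of workers can decode only if $\sum_{i\in S}l_i\ge mn$.*
2. *Over a large field there is a linear scheme in which worker $i$ has storage exactly $\lceil2\sqrt{l_i}\rceil$, and every set $S$ with $\sum_{i\in S}l_i\ge mn$ can decode.*

*Proof.* The storage bound follows from $l_i\le a_ib_i\le(a_i+b_i)^2/4$. A linear code needs $mn$ products by a dimension count. Over a finite field any scheme needs that many, because $AB$ takes $|\mathbb F|^{mn}$ values.

For the second part, let $M_i=\lceil2\sqrt{l_i}\rceil\le k$, $a_i=\lfloor M_i/2\rfloor$ and $b_i=\lceil M_i/2\rceil$. Then $a_ib_i=\lfloor M_i^2/4\rfloor\ge l_i$, and (C1) holds with $\eta=\lfloor k/2\rfloor/k$. Use a generic code, and let worker $i$ compute any $l_i$ of its cells. ∎

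Consider the model of Section II-B over a large field, with all $M_{(j)}\le k$. By Theorem 3, for every $N$, the joint design of code and loads is *the same optimization problem* as matrix–vector load allocation with $k^2$ rows and the caps $l_i\le\lfloor M_{(j)}^2/4\rfloor$. We now solve it for large clusters.

Let $N\to\infty$ with $G$ and the parameters in (1) fixed, and suppose that

$$\frac{k^2}{N}\to\infty,\qquad\frac{N_j}{N}\to\nu_j>0,\qquad\frac{NM_{(j)}^2}{4k^2}\to c_j\in(0,\infty),\qquad\sum_j\nu_jc_j>1. \tag{7}$$

Define

$$\xi_j=-\frac{1+W_{-1}\big(-e^{-(\alpha_{(j)}\mu_{(j)}+1)}\big)}{\mu_{(j)}},\qquad y_j(\tau)=\min\Big(c_j,\frac{\tau}{\xi_j}\Big),$$

$$\Phi(\tau)=\sum_j\nu_j\,y_j(\tau)\,F_j\big(\tau/y_j(\tau)\big).$$

The constant $\xi_j>\alpha_{(j)}$ is the one that appears in [2], [3]. The function $\Phi$ is continuous and increases strictly from $0$ to $\sum_j\nu_jc_j$. Let $\tau^\star$ solve $\Phi(\tau^\star)=1$, and put $y_j^\star=y_j(\tau^\star)$.

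**Theorem 4.** *Assume (1) and (7), and let the field be large. The minimum of $\mathbb E[T]$ over all schemes respecting the storage limits is $(\tau^\star+o(1))/N$. This asymptotic value is attained by a generic code with complete square tiles whose side in group $j$ is*

$$s_{(j)}=\min\Big(\lfloor M_{(j)}/2\rfloor,\ \big\lfloor k\sqrt{y_j^\star/N}\big\rfloor\Big).$$

*Proof.* We follow the aggregate-return method of [2]. For any scheme, put $x_i=Nl_i/k^2$ and

$$Y(\tau)=\frac1N\sum_ix_i\,\mathbf 1\{x_iX_i\le\tau\}.$$

In group $j$ we have $x_i\le c_j+o(1)$. Hence $\operatorname{Var}Y(\tau)=O(1/N)$, and Theorem 3 applies for large $N$.

On $(\alpha_{(j)},\infty)$, the function $xF_j'(x)-F_j(x)$ decreases and vanishes at $\xi_j$. So $F_j(x)/x$ is nondecreasing up to $\xi_j$ and decreasing afterwards. It follows that $y_j(\tau)$ maximizes $yF_j(\tau/y)$ over $0<y\le c_j$. Thus $\mathbb E[Y(\tau)]\le\Phi(\tau)+o(1)$, uniformly over schemes.

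By Theorem 3, $NT\le\tau$ implies $Y(\tau)\ge1$. For $\tau<\tau^\star$, Chebyshev's inequality then gives $\Pr(NT\le\tau)\to0$. This proves the lower bound.

For the proposed scheme, $s_{(j)}\le k/2$ when $N$ is large. By Theorem 1, $NT\le\tau$ holds exactly when $Y(\tau)\ge1$. Also $x_i\to y_j^\star$ in group $j$. For $\tau>\tau^\star$ we obtain

$$\mathbb E[Y(\tau)]\to\sum_j\nu_jy_j^\star F_j(\tau/y_j^\star)>1,$$

so $\Pr(NT>\tau)\to0$.

The deterministic quantity $Y(\infty)$ tends to $\sum_j\nu_jy_j^\star>1$. Markov's inequality therefore gives, for a constant $K$ and all large $N$,

$$\Pr(NT>\tau)\le\frac{\mathbb E[Y(\infty)-Y(\tau)]}{Y(\infty)-1}\le Ke^{-\tau/K}.$$

Integrating over $\tau$ and using dominated convergence gives $\limsup N\,\mathbb E[T]\le\tau^\star$. ∎

**Remark 1.** If $c_j\ge\tau^\star/\xi_j$ for all $j$, then $1/\tau^\star=\sum_j\nu_j\mu_{(j)}/(1+\mu_{(j)}\xi_j)$. In that case $\tau^\star/N$ agrees asymptotically with the latency $T^\star$ of [3, Theorem 2]. Matrix–matrix multiplication attains it while each worker stores only an $O(N^{-1/2})$ fraction of the input.

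### D. Explicit Code over Small Fields

Let $\gamma\in\mathbb F$ have multiplicative order at least $\max(m+\sum_ia_i,\ n,\ \sum_ib_i)$. Every finite field with more elements than this number contains such a $\gamma$. Define

$$
\begin{aligned}
u_{i,p}&=(1,x,\dots,x^{m-1})^{\mathsf T}&&\text{at }x=\gamma^{\,a_1+\dots+a_{i-1}+p},\\
v_{i,q}&=(1,y,\dots,y^{n-1})^{\mathsf T}&&\text{at }y=\gamma^{\,b_1+\dots+b_{i-1}+q}.
\end{aligned}\tag{8}
$$

Thus $A$ and $B$ are encoded by Reed–Solomon codes, and each worker receives consecutive symbols of both codewords.

**Theorem 5.** *Assume (C1). The code (8) decodes every staircase with $\sum_i\sum_{q\ge m}h_{i,q}\ge mn$. In particular, it decodes every staircase of size at least $mn+(m-1)\sum_ia_i$.*

*Proof.* See Appendix C. ∎

The additive overhead does not depend on $n$ or on the $b_i$. Splitting each column block of $B$ into $c$ equal parts replaces $(n,b_i)$ by $(cn,cb_i)$. This preserves (C1) and the amount of data stored by each worker. If $c\ge\sum_ia_i/(\varepsilon n)$, the code (8) for the new parameters decodes every staircase whose size is at least $1+\varepsilon$ times the MDS threshold $cmn$.

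### E. Comparison with the Schemes in [9]

In each bivariate scheme of [9, Table I], a tile that stores neither matrix in full has a side equal to one of at most two lengths fixed for the whole cluster. This restriction can lose an unbounded factor.

Take $N_j=4^{G-j}$ and $M_{(j)}=2^jM_0$ for a positive integer $M_0$. With square tiles, every group can compute $\Pi=4^{G-1}M_0^2$ products, for a total of $G\Pi$. Tiles with a side of fixed length $b$ contribute at most

$$\sum_{j:\,M_{(j)}\ge b}N_j\,b\,M_{(j)}=4\Pi\sum_{j:\,M_{(j)}\ge b}\frac{b}{M_{(j)}}\le8\Pi .$$

Now let $16\Pi<k^2\le G\Pi$. Then every $M_{(j)}\le2\sqrt\Pi<k$, so no worker can store a whole matrix. A scheme with two fixed lengths cannot compute the product even if no worker straggles. By Theorem 1, a generic code computes it from any $k^2$ of the $G\Pi$ products.

## IV. Numerical Examples

The following values are exact.

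*Identical workers.* Suppose each worker can store $2/5$ of each matrix. A polynomial code with one block product per worker must cut each matrix into at least three blocks, so it waits for at least nine workers. By Theorem 1, any $\lceil25/4\rceil=7$ workers suffice.

*Tiles beyond one half.* For $k=5$, three $3\times3$ tiles contain 27 products. Condition (6) fails and the left side of (5) is 24, so no linear code decodes them. Adding one $1\times1$ tile makes the pattern feasible.

*The need for a common $\eta$.* Let $k=10$, and take two $4\times6$ tiles and five $1\times9$ tiles. Each tile satisfies (C1) with its own $\eta$, but their 93 products are always dependent.

It suffices to check this on a dense open set of codes. Use the notation of Lemma 3, and let $U$ be the five-dimensional span of the vectors $u$ of the thin tiles. The span of the first two tiles contains $\big((U_1+U_2)\cap U\big)\otimes(V_1\cap V_2)$, which has dimension $3\cdot2=6$. The thin tiles span a subspace of codimension 5 in $U\otimes\overline{\mathbb F}^{10}$. These two subspaces must meet nontrivially.

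## V. Conclusion

We proved that heterogeneous matrix–matrix multiplication admits MDS codes over large fields under (C1) or (C2). For square outputs and square tiles, we determined all sets of workers that a linear code can decode. When no load exceeds a quarter of a square output, minimum storage costs nothing in latency, and load allocation reduces exactly to the matrix–vector problem with caps on the loads.

Several questions remain. We have no closed form for general rectangular tiles outside (C1) and (C2). Our small-field code has a small overhead rather than none. Decoding requires solving a linear system in $mn$ block unknowns, and we have not studied its speed or conditioning.

## Appendix A. Proof of Theorem 1 under (C2)

Let $s=s_1$ be the largest side. If $s\le k/2$, then (C1) holds with $\eta=1/2$. The case $N=1$ is immediate. So assume that $s>k/2$ and $N\ge2$, and put $\delta=k-s$. Then $1\le s_i\le\delta<k/2$ for all $i\ge2$.

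Fix a staircase of size $k^2$, a rank $r$ and a profile, and let $Z$ be as in Section III-A. We again show that the projection of $Z$ to $\Omega$ is not dense.

For $0\le\kappa\le1$ and $\sigma\ge s_i$, the function $w+(h-w)(r-w)/\sigma-\kappa h$ is affine in $h$. It is nonnegative at $h=w$. At $h=\sigma$ it equals $\psi_\sigma(w)/\sigma$, where

$$\psi_\sigma(w)=(w-r/2)^2+\sigma r-r^2/4-\kappa\sigma^2 .$$

Summing over the at most $\sigma$ columns of worker $i$ gives

$$R_i+D_i\ge\kappa|E_i|+\min\Big(0,\ \min_{0\le w\le\sigma}\psi_\sigma(w)\Big). \tag{9}$$

*Case $r\le2\delta$.* Choose $\kappa=1-(1-r/(2\delta))^2$, so that $\psi_\delta(w)=(w-r/2)^2$. Apply (9) with $\sigma=s$ for $i=1$ and with $\sigma=\delta$ for $i\ge2$. This gives

$$R+D\ge\min\big(\kappa k^2,\ \kappa(k^2-s^2)+sr-r^2/4\big).$$

Since $r\le2\delta\le k$, we have $\kappa\ge1-(1-r/k)^2$. So the first term is at least $r(2k-r)$. Substituting $s=k-\delta$ shows that the second term equals

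$$r(2k-r)+r(k-2\delta)\Big(1-\frac r{2\delta}\Big)\ge r(2k-r).$$

The bound (4) uses only (a) and (b), so $\dim Z\le\dim\Omega$. Rescaling $C$ shows that the projection is not dense.

*Case $r>2\delta$.* Choose $\kappa=1$. Then $\psi_\delta(w)=(\delta-w)(r-w-\delta)\ge0$ for $0\le w\le\delta$. By (9), $R_i+D_i\ge|E_i|$ for all $i\ge2$.

Restrict to the dense open set of codes in which the vectors $u_{1,p}$ are independent and the vectors $v_{1,q}$ are independent. Once these vectors are fixed, $C$ lies in a linear space of dimension $k^2-|E_1|$. Once $C$ is also fixed, (a) and (b) confine the vectors of the other workers to a set of codimension at least

$$\sum_{i\ge2}|E_i|=k^2-|E_1|.$$

So the part of $Z$ over this open set has dimension at most $\dim\Omega$. Rescaling $C$ again completes the proof. ∎

## Appendix B. Proof of Theorem 2

We first note that

$$\Delta(k;s_1,s_2,\dots)=\Big(k^2-\sum_is_i^2\Big)_+\quad\text{if }s_i+s_j\le k\text{ for all }i\ne j. \tag{10}$$

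This is trivial for $k=0$. If $\sum_is_i^2\ge k^2>0$, it is Theorem 1. Otherwise every $s_i\le k-1$, and we can add $1\times1$ tiles until there are exactly $k^2$ products while preserving (C2). Theorem 1 then shows that the original products are generically independent.

Put $e_{ij}=s_i+s_j-k$. For a finite set $H$ of indices with $1\notin H$, define

$$\Lambda(H)=\sum_{j\in H}e_{1j}-(2s_1-k)=(|H|-2)s_1+\sum_{j\in H}s_j-(|H|-1)k .$$

For sorted sides, (6) says that $\Lambda(H)>0$ for some $H$ with $|H|\ge3$. We call an application of Lemma 3 to a pair $\{i,j\}$ a *reduction*.

**Step 1: if $\Lambda(H)>0$ and $|H|\ge3$, then $\Delta=0$.** We prove this for sides in any order, by induction on $k+|H|$. If some side is at least $k$, there is nothing to prove. So let all sides be less than $k$.

If $|H|=3$, the four sides indexed by $\{1\}\cup H$ sum to more than $2k$. Some pair among them then has $e_{ij}>0$. Reducing this pair lowers $k$ and preserves $\Lambda(H)$.

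If $|H|>3$, pick $j\in H$. When $e_{1j}\le0$, we have $\Lambda(H\setminus\{j\})\ge\Lambda(H)$. When $e_{1j}>0$, reduce $\{1,j\}$. This leaves every other $e_{1j'}$ unchanged and lowers $2s_1-k$ by $e_{1j}$. So the new value of $\Lambda(H\setminus\{j\})$ equals the old value of $\Lambda(H)$.

In each case the induction hypothesis applies.

**Step 2: the value of $\Delta$ when (6) fails.** Now $\Lambda(H)\le0$ whenever $|H|\ge3$, and any four sides sum to at most $2k$. Call $\{i,j\}$ an *edge* if $e_{ij}>0$. No two edges are disjoint. If an edge $\{p,q\}$ avoids index 1, then $\{1,p\}$ and $\{1,q\}$ are also edges, because $s_1$ is largest. Hence the edges form either a triangle or a possibly empty star centered at 1.

Apply the arithmetic of Lemma 3 to each edge in turn; we check below that its hypotheses hold. Reducing $\{i,j\}$ has three effects:

- it sets $e_{ij}$ to zero;
- it leaves $e_{pq}$ unchanged when the two pairs share exactly one index;
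- it adds $e_{ij}$ to $e_{pq}$ when the two pairs are disjoint.

Each edge is therefore reduced by its original amount and ends with value zero. A non-edge $\{p,q\}$ ends with

$$e'_{pq}=e_{pq}+\sum_{\text{edges }\{i,j\}\text{ disjoint from }\{p,q\}}e_{ij}.$$

We claim that $e'_{pq}\le0$. This is clear if the sum is empty, so assume that it is not.

- For a star, $e'_{pq}=\Lambda(H)\le0$, where $H$ consists of $p$, $q$ and the leaves. Here $|H|\ge3$.
- For a triangle containing exactly one of $p,q$, the value $e'_{pq}$ is a sum of four sides minus $2k$.
- For a triangle $\{i,j,t\}$ containing neither, $e'_{pq}=(s_i+s_j+s_t+s_p-2k)+(s_i+s_j+s_t+s_q-2k)$.

This proves the claim.

Let $z$ be the index of an appended zero side. It lies in no edge. Each $e_{pz}=s_p-k$ is nondecreasing during the process and ends nonpositive. So no side ever exceeds the current $k$. A reduced side equals $k-s_j\ge0$, where $j$ is its partner. Hence Lemma 3 applies at every step.

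A reduction by $e$ increases $k^2-\sum_is_i^2$ by $e^2$. Applying (10) to the final sides gives, in terms of the original values,

$$\Delta=\Big(k^2-\sum_is_i^2+\sum_{i<j}(e_{ij})_+^2\Big)_+ .$$

The largest rank is $k^2-\Delta$, and the theorem follows. ∎

## Appendix C. Proof of Theorem 5

We use the folded Wronskian, as in the subspace designs of Guruswami and Kopparty [15]. Applying Wronskians to a bivariate polynomial with very unequal degrees is familiar from Dyson's lemma [16].

**Lemma 4.** *Let $g(x)$ be a column of $r$ linearly independent polynomials of degree less than $\ell$, and let $\gamma$ have order at least $\ell$. Put $\Gamma_g(x)=[g(x),g(\gamma x),\dots,g(\gamma^{r-1}x)]$. Then*

$$\sum_{x\ne0}\big(r-\operatorname{rank}\Gamma_g(x)\big)\le r(\ell-r).$$

*Proof.* Changing the basis of the polynomials multiplies $\det\Gamma_g$ by a nonzero constant. Choose a basis with distinct degrees $d_1,\dots,d_r$. The coefficient of $x^{d_1+\dots+d_r}$ in the determinant is a nonzero multiple of the Vandermonde determinant of the distinct elements $\gamma^{d_t}$. So $\det\Gamma_g\ne0$, and its degree is at most $r(\ell-r)+\binom r2$.

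A basis with distinct orders of vanishing at zero shows that $x^{\binom r2}$ divides $\det\Gamma_g$. Finally, the corank of $\Gamma_g$ at a point is at most the multiplicity of that point as a root of the determinant. ∎

Suppose that a matrix $C$ of rank $r\ge1$ annihilates the staircase. Write $C=C_1C_2^{\mathsf T}$, where both factors have $r$ independent columns. Put

$$g(x)=C_1^{\mathsf T}(1,x,\dots,x^{m-1})^{\mathsf T},\qquad f(y)=C_2^{\mathsf T}(1,y,\dots,y^{n-1})^{\mathsf T}.$$

Then $g(x)^{\mathsf T}f(y)=0$ at every received pair of points. The number $w_{i,q}$ in (2) is the rank of the values of $g$ at the first $h_{i,q}$ points of worker $i$.

Compute $R$ and $D$ using only the columns $q\ge m$, with $D_i=0$ if worker $i$ has no such column. Shifted to the left, these columns form a staircase of size at least $mn$. So (3) holds for them. We show that $D\le r(m-r)$ and $R\le r(n-r)$, which contradicts (3).

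*Bound on $D$.* For each $i$ with $D_i>0$, take a column attaining $D_i$, with values $h_i$ and $w_i$. Let $J_i$ be the interval of exponents in (8) of the first $h_i$ points $x$ of worker $i$. These intervals are disjoint.

Consider the windows $I_t=\{t,\dots,t+r-1\}$ for $2-r\le t\le\sum_ia_i$. The points $\gamma^t$ are distinct, by the assumption on the order of $\gamma$. The columns of $\Gamma_g(\gamma^t)$ with exponents in $J_i$ have rank at most $w_i$. Hence

$$r-\operatorname{rank}\Gamma_g(\gamma^t)\ge\sum_i\big(|I_t\cap J_i|-w_i\big)_+ .$$

The $i$th term counts the intervals of length $w_i+1$ contained in $I_t\cap J_i$. The interval $J_i$ contains $h_i-w_i$ such intervals, and each lies in $r-w_i$ windows. Summing over $t$ and applying Lemma 4 gives

$$D=\sum_i(h_i-w_i)(r-w_i)\le r(m-r).$$

*Bound on $R$.* Fix $i$ and $q\ge m$, and recall that $r\le m$. Columns $q-r+1,\dots,q$ of worker $i$ all have height at least $h_{i,q}$. So the values of $f$ at their $r$ consecutive points are orthogonal to a subspace of dimension $w_{i,q}$. Thus $\Gamma_f$ has corank at least $w_{i,q}$ at the point of column $q-r+1$. These points are distinct for distinct pairs $(i,q)$, so Lemma 4 gives $R\le r(n-r)$.

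This proves the first assertion. The second follows because the first $m-1$ columns of worker $i$ contain at most $(m-1)a_i$ cells. ∎
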